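# The Trade-Off Between Stealth and Damage in Continuous-Time Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest detection of a drift that an adversary adds to a Brownian motion at an unknown time. The drift may be any deterministic, nonnegative, locally square-integrable function of the time since the change, and the detector knows this function. When the average time to false alarm must be at least $\gamma$, the detector can achieve delay $\gamma$ by ignoring its data. We ask how much damage, measured by the integrated drift, is possible if Lorden's optimal delay must remain at least $(1-\epsilon)\gamma$. As $\epsilon\to0$, constant drifts achieve only $\frac32\epsilon\sqrt\gamma$ to first order. We prove that the optimum is asymptotic to $C\sqrt{\epsilon\gamma/\log(1/\epsilon)}$ and is approached by bursts of duration $\Theta(\epsilon\gamma)$. The constant $C$ is given by a variational formula and satisfies $\pi/\sqrt6\le C<1.61$. We also determine the optimal delay, up to an additive $o(1)$, for bursts of fixed shape and amplitude proportional to $1/\sqrt{\log\gamma}$.

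## I. Introduction

In quickest change detection (QCD), an observer watches a random process and must raise an alarm soon after its law changes, while rarely raising one before. Lorden's formulation [9] minimizes the worst-case average detection delay (ADD) among rules whose average time to false alarm (AT2FA) is at least $\gamma$. For a Brownian motion that acquires a known constant drift, the CuSum procedure is optimal and its delay is of order $\log\gamma$ [3], [11], [17].

An adversary who knows $\gamma$ can force a much longer delay. Ramtin, Nain, and Towsley [14] let the constant drift $\mu$ depend on $\gamma$. They showed that the optimal ADD $n(\gamma)$ is of order $\gamma$ when $\mu\sqrt\gamma$ has a finite limit, and that the damage $\mu n(\gamma)$ can reach order $\sqrt\gamma$. This parallels the square root law of covert communication [1]. They also identified a stronger form of stealth. When $\mu\sqrt\gamma\to0$, one has $n(\gamma)\sim\gamma$, so the best detector is asymptotically no better than a timer. They tabulated the relative gap between $n(\gamma)$ and $\gamma$ in this regime.

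This suggests a question. *If the relative gap may not exceed $\epsilon$, how much damage can the adversary do, and is a constant drift the way to do it?*

To our knowledge, earlier work does not answer it. The discrete-time sequel [15] to [14] treats stationary post-change laws. Non-stationary attacks on the CuSum procedure are studied in [13], for an adversary who does not know $\gamma$. Huang et al. [4], [5] choose the power and duration of a transmission against the Shewhart, CuSum, and Shiryaev–Roberts tests. Our question needs a bound that holds for every stopping rule. The general bounds of [6], [7] for non-i.i.d. data concern changes that produce information of order $\log\gamma$ before they are detected, whereas the attacks that matter here produce vanishing information. In [8] the covert party is the detector.

In this paper, we answer the question as $\epsilon\to0$, for deterministic nonnegative drifts that vary with the time since the change and are known to the detector. The maximal damage is asymptotic to
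$$
C\sqrt{\frac{\epsilon\gamma}{\log(1/\epsilon)}} .
$$
This exceeds the damage of the best constant drift by an unbounded factor, of order $1/\sqrt{\epsilon\log(1/\epsilon)}$. We characterize $C$ by a variational problem and prove that $1.28<C<1.61$, but we do not obtain it in closed form. The proof identifies the limit of $\gamma-n(\gamma)$ for weak bursts of fixed shape. We also construct one rule that does not depend on the drift, and against which an equally stealthy attack can inject only an amount of the same order in its first $\gamma$ time units. A factor $\sqrt{\log}$ is known to arise in covert communication with unknown timing [2]. There it favors the transmitter, while here it favors the detector.

Section II presents the model and recalls the case of a constant drift. Section III contains the main results and a numerical comparison, and Section IV concludes. The lemmas are proved in the appendix.

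## II. Quickest change detection with a time-varying drift

A *profile* is a locally square-integrable function $\mu:[0,\infty)\to[0,\infty)$. Functions on $[0,\infty)$ are extended by zero to negative arguments. The observed process satisfies
$$
dZ_s=\mu(s-t)\,ds+dW_s,\qquad Z_0=0, \tag{1}
$$
where $W$ is a standard Brownian motion and $t\ge0$ is the unknown change time. Let $\{\mathcal F_s\}$ be the filtration of $Z$. We write $\mathbb P_t,\mathbb E_t$ for the model (1), and $\mathbb P_\infty,\mathbb E_\infty$ for the model with no change.

The worst-case delay and damage of a stopping time $T$ are
$$
J_\mu(T)=\sup_{t\ge0}\operatorname{ess\,sup}\mathbb E_t[(T-t)^+\mid\mathcal F_t],
$$
$$
K_\mu(T)=\sup_{t\ge0}\operatorname{ess\,sup}\mathbb E_t\Big[\int_0^{(T-t)^+}\!\mu(s)\,ds\,\Big|\,\mathcal F_t\Big].
$$
Let $n_\mu(\gamma)$ and $D_\mu(\gamma)$ be their respective infima over all $T$ with $\mathbb E_\infty[T]\ge\gamma$. Each is thus guaranteed to the adversary against every admissible rule. For constant $\mu$ we have $D_\mu(\gamma)=\mu\, n_\mu(\gamma)$, the damage defined in [14].

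The timer $T\equiv\gamma$ shows that
$$
n_\mu(\gamma)\le\gamma,\qquad D_\mu(\gamma)\le\int_0^\gamma\mu . \tag{2}
$$
For $0<\epsilon<1$, we study
$$
D^*(\gamma,\epsilon)=\sup\{D_\mu(\gamma):\ n_\mu(\gamma)\ge(1-\epsilon)\gamma\}, \tag{3}
$$
where the supremum is over all profiles.

For a constant drift $\mu>0$, the optimal CuSum threshold $h$ satisfies [11, Sec. 6.4]
$$
\gamma=\frac2{\mu^2}(e^h-h-1),\qquad n_\mu(\gamma)=\frac2{\mu^2}(e^{-h}+h-1). \tag{4}
$$
The ratio $n_\mu(\gamma)/\gamma$ approaches $1$ only as $h\to0$. In that limit it equals $1-\frac23h+O(h^2)$, and $\mu\sqrt\gamma\sim h$. Restricting (3) to constant drifts therefore gives
$$
D^*_{\rm const}(\gamma,\epsilon)\sim\tfrac32\,\epsilon\sqrt\gamma,\qquad\epsilon\to0. \tag{5}
$$

For $\ell>0$, put $\mu^{(\ell)}(s)=\ell^{-1/2}\mu(s/\ell)$. Replacing $Z_s$ by $\sqrt\ell\,Z_{s/\ell}$ shows that
$$
n_{\mu^{(\ell)}}(\ell\gamma)=\ell\,n_\mu(\gamma),\qquad D_{\mu^{(\ell)}}(\ell\gamma)=\sqrt\ell\,D_\mu(\gamma). \tag{6}
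$$
Hence $D^*(\gamma,\epsilon)/\sqrt\gamma$ depends only on $\epsilon$.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,\infty)$, $\Phi$ is the standard normal distribution function, and $a\wedge b=\min\{a,b\}$.

## III. Maximal damage under a stealth constraint

We first define the variational problem that gives the constant. A *shape* is a profile $g$ with bounded support, and we write $g_t=g(\cdot-t)$. Let
$$
\mathcal S=\{(r,f):\ r\ge0,\ f\ge0,\ \|f\|\le1,\ f=0\text{ a.e. on }[0,r)\},
$$
with the weak $L^2$ topology on $f$. This space is metrizable and its subsets $\{r\le R\}$ are compact. Let $\mathcal N$ be the set of Borel measures $\nu$ on $\mathcal S$ such that $\nu\{r<t\}\le t$ for all $t\ge0$. Define
$$
\Gamma_t(\nu,g)=t-\nu\{r<t\}+\int_{\{r\ge t\}}\big(e^{\langle f,g_t\rangle}-1\big)\,d\nu, \tag{7}
$$
$$
\Delta(g)=\sup_{\nu\in\mathcal N}\ \inf_{t\ge0}\ \Gamma_t(\nu,g),\qquad
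C=\sup_{g\ne0}\frac{\int g}{\sqrt{2\Delta(g)}}, \tag{8}
$$
where the last supremum is over shapes.

Informally, $(r,f)$ is a test that starts at time $r$ and correlates the observations with $f$. The detector earns false alarm budget at unit rate and spends it on tests according to $\nu$. Then $\Gamma_t$ is the budget still unspent at the change, plus the gain from tests started afterwards.

**Proposition 3.1 (Asymptotic behavior of $D^*$).** As $\epsilon\to0$, uniformly in $\gamma>0$,
$$
D^*(\gamma,\epsilon)\sim C\sqrt{\frac{\epsilon\gamma}{\log(1/\epsilon)}},\qquad\text{with}\quad\frac{\pi}{\sqrt6}\le C<1.61. \tag{9}
$$
For every $C'<C$ there is a shape $g$ such that, for all small $\epsilon$, the burst
$$
\mu(s)=\frac{g(s/(\epsilon\gamma))}{\sqrt{2\epsilon\gamma\log(1/\epsilon)}} \tag{10}
$$
satisfies $n_\mu(\gamma)\ge(1-\epsilon)\gamma$ and $D_\mu(\gamma)\ge C'\sqrt{\epsilon\gamma/\log(1/\epsilon)}$.

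**Proposition 3.2 (Optimal delay for a weak burst).** Let $g\neq0$ be a fixed shape and $\mu=g/\sqrt{2\log\gamma}$. As $\gamma\to\infty$,
$$
n_\mu(\gamma)=\gamma-\Delta(g)+o(1).
$$

**Proposition 3.3 (Unknown profile).** For all sufficiently small $\epsilon$ and all $\gamma>0$, there is a stopping time $T$ with $\mathbb E_\infty[T]\ge\gamma$ such that every profile with $J_\mu(T)\ge(1-\epsilon)\gamma$ satisfies
$$
\int_0^\gamma\mu\le1.61\sqrt{\frac{\epsilon\gamma}{\log(1/\epsilon)}} .
$$

The proofs rest on four lemmas. From now on,
$$
u=\sqrt{2\log\gamma},\qquad v=u-\sqrt u,\qquad C_1=\sqrt{2.592}<1.61 .
$$

**Lemma 3.1 (Bounds on the variational problem).**

(a) For every shape $g$,
$$
\Delta(g)\le\int_0^\infty\big(e^{\|g1_{[r,\infty)}\|}-1\big)\,dr<\infty .
$$

(b) For every $\ell>0$ there is $\nu_\ell\in\mathcal N$ such that, for all $t\geq0$ and all shapes $g$,
$$
\Gamma_t(\nu_\ell,g)\ge\frac{\sqrt{2\ell}}{C_1}\int g-\ell .
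$$

(c) We have $\Delta(g)>0$ for every shape $g\ne0$, and $\pi/\sqrt6\le C\le C_1$.

**Lemma 3.2 (Non-asymptotic bounds for bursts).** Let $\mu$ vanish after time $\tau$, where $0<\tau<\gamma$, and put $\Psi(p)=\Phi(\Phi^{-1}(p)-\|\mu\|)$. Then
$$
n_\mu(\gamma)\ge(\gamma+\tau)\,\Psi\Big(\frac\gamma{\gamma+\tau}\Big),\qquad
D_\mu(\gamma)\ge\Psi\Big(1-\frac\tau\gamma\Big)\int\mu. \tag{11}
$$

**Lemma 3.3 (Sharp lower bound on the delay).** For every fixed shape $g\neq0$,
$$
\limsup_{\gamma\to\infty}\,\big(\gamma-n_{g/u}(\gamma)\big)\le\Delta(g).
$$

**Lemma 3.4 (A two-stage rule).** There is an absolute constant $\gamma_0$ with the following property. Given $\gamma\ge\gamma_0$, $H\in[u^6,2u^6]$ and $\nu\in\mathcal N$, there is a stopping time $T$ with $\mathbb E_\infty[T]\ge\gamma$ such that, for every profile $\mu$ and every $t\ge0$, the delay $d_t=\operatorname{ess\,sup}\mathbb E_t[(T-t)^+\mid\mathcal F_t]$ obeys two bounds.

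(a) If $t\le H$, then
$$
d_t\le\gamma+\frac2u-\min\Big\{H,\ \frac tu+\Big(1-\frac1u\Big)\Gamma_t\big(\nu,v\mu1_{[0,H-t]}\big)\Big\}.
$$

(b) If $\int_{(H-t)^+}^\gamma\mu\ge u^{-3/2}$, then $d_t\le\gamma-\sqrt u/4$.

We record three consequences of (7) and one of Lemma 3.4. First, for $\nu\in\mathcal N$, the quantity $\Gamma_t(\nu,g)$ is nonnegative and nondecreasing in $g$. Second, replacing $\nu$ by $\ell$ times its image under $(r,f)\mapsto(\ell r,f^{(\ell)})$ gives
$$
\Delta(g^{(\ell)})=\ell\,\Delta(g). \tag{12}
$$
Third, if $g$ vanishes after $\tau$, then
$$
\tau+\Gamma_t(\nu,g)=\big(t+\tau-\nu\{r<t+\tau\}\big)+\int_{\{t\le r<t+\tau\}}e^{\langle f,g_t\rangle}d\nu .
$$
The first term on the right is nonnegative and $\langle f,g_t\rangle\le\|g\|$. Hence
$$
\tau+\Delta(cg)\ge e^{-(1-c)\|g\|}\big(\tau+\Delta(g)\big),\qquad0\le c\le1. \tag{13}
$$

Finally, if $\gamma$ is large and $\int_0^\gamma\mu\ge u^{-3/2}$, then
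$$
\gamma-n_\mu(\gamma)\ge\min\Big\{\frac{\sqrt u}4,\ \Big(1-\frac1u\Big)\Delta\big(v\mu1_{[0,u^6]}\big)\Big\}-\frac2u. \tag{14}
$$
To see this, apply Lemma 3.4 with $H=2u^6$. For $t\le u^6$, use (a) and the monotonicity of $\Gamma_t$. For $u^6<t\le H$, use (a) and $t/u\ge u^5$. For $t>H$, use (b). Taking the supremum over $\nu$ gives (14).

*Proof of Proposition 3.2:* For large $\gamma$, the profile $\mu=g/u$ vanishes after $u^6$ and has integral at least $u^{-3/2}$. Since $v/u\to1$, (13) and (14) give $\liminf(\gamma-n_\mu(\gamma))\ge\Delta(g)$. Lemma 3.3 is the reverse inequality. ∎

*Proof of Proposition 3.1:* The bounds on $C$ are Lemma 3.1(c). By (6) we may take $\gamma=1/\epsilon$. The constraint in (3) becomes $n_\mu(\gamma)\ge\gamma-1$, and we must show that $uD^*\to\sqrt2\,C$.

Let $0<C'<C$. By (8) and (12), there is a shape $g$ with $\Delta(g)<1$ and $\int g>\sqrt2\,C'$. Take $\mu=g/u$, which is (10). By Lemma 3.3 it satisfies the constraint for large $\gamma$. By Lemma 3.2,
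$$
uD_\mu(\gamma)\ge(1-o(1))\int g .
$$
This proves the lower bound in (9) and the assertion about bursts.

Conversely, let $\mu$ be any profile with $n_\mu(\gamma)\ge\gamma-1$. The $o(1)$ terms below do not depend on $\mu$. For large $\gamma$ we must have
$$
\int_{u^6}^\gamma\mu<u^{-3/2}. \tag{15}
$$
Otherwise Lemma 3.4(b), with $H=u^6$ and $\nu=0$, would apply to every $t$ and give $n_\mu(\gamma)\le\gamma-\sqrt u/4$.

If $\int_0^\gamma\mu<u^{-3/2}$, then $uD_\mu(\gamma)\le u^{-1/2}$ by (2). If not, (14) shows that the shape $g=v\mu1_{[0,u^6]}$ has $\Delta(g)\le1+o(1)$. By (8), $\int g\le\sqrt2\,C+o(1)$. With (2) and (15), this yields
$$
uD_\mu(\gamma)\le\frac uv\int g+u^{-1/2}\le\sqrt2\,C+o(1).\qquad∎
$$

*Proof of Proposition 3.3:* Again take $\gamma=1/\epsilon$. Let $T$ be the rule of Lemma 3.4 with $H=u^6$ and with the measure $\nu_1$ of Lemma 3.1(b). Suppose that $\int_0^\gamma\mu>1.61\sqrt2/u$, and fix $t$.

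If Lemma 3.4(b) applies, then $d_t\le\gamma-\sqrt u/4$. Otherwise $t<H$, and $g=v\mu1_{[0,H-t]}$ has $\int g\ge1.61\sqrt2-o(1)$. Lemmas 3.1(b) and 3.4(a) then give
$$
d_t\le\gamma-\Big(\frac{2\times1.61}{C_1}-1\Big)+o(1),
$$
uniformly in $t$ and $\mu$. Since $C_1<1.61$, we obtain $J_\mu(T)<\gamma-1$ for large $\gamma$. ∎

**Remark 3.1 (Power-law drifts).** Consider the drifts $\mu=\gamma^{-\delta}$ of [14], with $\delta>\frac12$. By (4), their relative gap is $\epsilon\sim\frac23\gamma^{1/2-\delta}$ and their damage is asymptotic to $\gamma^{1-\delta}$. By Proposition 3.1, the maximal damage among profiles with at least the same optimal delay is
$$
\Theta\big(\gamma^{3/4-\delta/2}/\sqrt{\log\gamma}\big).
$$
For $1<\delta<\frac32$, the damage of the constant drift tends to zero, while that of an equally stealthy burst tends to infinity.

**Remark 3.2 (Stealthy attacks act early).** In the original units, (15) says the following. Under the constraint in (3), the drift injected between ages $8\epsilon\gamma\log^3(1/\epsilon)$ and $\gamma$ is $o(D^*(\gamma,\epsilon))$. Thus every nearly optimal attack concentrates what it injects during $[0,\gamma]$ in a vanishing initial fraction of that interval.

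### A. Numerical results

Lemma 3.2 shows that bursts beat constant drifts already at moderate $\epsilon$. Take $\tau=\epsilon\gamma/4$ and $\mu=(\sigma/\sqrt\tau)1_{[0,\tau]}$, so that $\|\mu\|=\sigma$. For each column of Table I, the first bound in (11) gives $n_\mu(\gamma)\ge(1-\epsilon)\gamma$, and the second gives the listed damage. The last row comes from (4). The entries hold for every $\gamma$. They use a rectangular shape and the cruder bound (11), so they fall below the asymptotic value (9).

| $\epsilon$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|
| $\sigma$ | 0.56 | 0.45 | 0.39 | 0.31 |
| Burst (lower bound) | $2.7\cdot10^{-2}$ | $7.1\cdot10^{-3}$ | $1.9\cdot10^{-3}$ | $1.5\cdot10^{-4}$ |
| Best constant drift | $1.5\cdot10^{-2}$ | $1.5\cdot10^{-3}$ | $1.5\cdot10^{-4}$ | $1.5\cdot10^{-6}$ |

*Table I: Normalized damage $D_\mu(\gamma)/\sqrt\gamma$ under the constraint $n_\mu(\gamma)\ge(1-\epsilon)\gamma$.*

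## IV. Conclusion

We determined, to first order as $\epsilon\to0$, the largest damage that a deterministic nonnegative drift can cause while Lorden's optimal delay stays above $(1-\epsilon)\gamma$. It is $C\sqrt{\epsilon\gamma/\log(1/\epsilon)}$. Short bursts approach this value, and constant drifts miss it by an unbounded factor. The exact value of $C$ in $[\pi/\sqrt6,1.61)$ remains open. We have not treated random drifts, drifts that react to the observations, or Pollak's delay criterion.

## Appendix

### Proof of Lemma 3.1

(a) Let $k(r)=e^{\|g1_{[r,\infty)}\|}-1$. By the Cauchy–Schwarz inequality, $\Gamma_0(\nu,g)\le\int k(r)\,d\nu$. The function $k$ is continuous, nonincreasing and eventually zero. So for $z>0$ the set $\{k>z\}$ is an interval $[0,t_z)$, and $\nu\{r<t_z\}\le t_z$. Integrating over $z$ gives $\int k\,d\nu\le\int k\,dr$.

(b) Let
$$
f(s)=5^{-1/2}s^{-2/5}1_{(0,1)}(s),\qquad\psi(r)=\max\{1,(0.32/r)^{3/5}\}.
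$$
Then $\|f\|=1$ and $\alpha:=\int f=\sqrt5/3$. Also
$$
\beta:=\int_0^\infty(\psi\log\psi-\psi+1)\,dr=0.32\Big(\frac{15}4-\frac52+1\Big)=0.72,
$$
so that $2\beta/\alpha^2=C_1^2$.

We claim that $\int_0^s\psi(r)f(s-r)\,dr\ge\alpha$ for all $s>0$. For $s\ge1$, this follows from $\psi\ge1$. For $s<1$, the beta integral gives the lower bound
$$
\frac{0.32^{3/5}\,\pi}{\sqrt5\,\sin(2\pi/5)} .
$$
This exceeds $\alpha$, because $0.32^{3/5}>0.5047>5\sin(2\pi/5)/(3\pi)$.

Put $w=\ell/\beta$. Let $\nu_\ell$ be the image of Lebesgue measure on $[0,\infty)$ under $r\mapsto(r,f^{(w)}(\cdot-r))$, and let $x(r)=\langle f^{(w)}(\cdot-r),g\rangle$. Apply the inequality $e^x-1\ge px-(p\log p-p+1)$ with $p=\psi(r/w)$. By Fubini's theorem and the claim,
$$
\Gamma_t(\nu_\ell,g)=\int_0^\infty(e^{x(r)}-1)\,dr\ge\alpha\sqrt w\int g-\beta w=\frac{\sqrt{2\ell}}{C_1}\int g-\ell .
$$

(c) Maximizing over $\ell$ in (b) gives $\Delta(g)\ge(\int g)^2/(2C_1^2)$. Hence $\Delta(g)>0$ and $C\le C_1$.

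For the lower bound, let $y$ solve $y'=-(e^y-1)^2/(2y)$ with $y(0)=N>0$. This solution is positive and decreases to $0$. The function $g=e^y-1$ satisfies $g^2=-(y^2)'$, so $\|g1_{[r,\infty)}\|=y(r)$. Moreover,
$$
\int g=\int_0^\infty(e^{y(r)}-1)\,dr=\int_0^N\frac{2y}{e^y-1}\,dy=:I_N .
$$
By (a), $\Delta(g1_{[0,\tau]})\le I_N$ for every $\tau$. Letting $\tau\to\infty$ gives $C^2\ge I_N/2$, and $I_N\to\pi^2/3$ as $N\to\infty$. ∎

### Proof of Lemma 3.2

Given $\mathcal F_t$, the laws $\mathbb P_t$ and $\mathbb P_\infty$ differ by a Gaussian shift of norm $\|\mu\|$. By the Neyman–Pearson lemma, every random variable $\zeta\in[0,1]$ satisfies
$$
\mathbb E_t[\zeta\mid\mathcal F_t]\ge\Psi\big(\mathbb E_\infty[\zeta\mid\mathcal F_t]\big), \tag{16}
$$
and the same holds with $\mathbb E_t$ and $\mathbb E_\infty$ exchanged. Let $\mathbb E_\infty[T]\ge\gamma$.

*Delay.* We may assume that $J:=J_\mu(T)<\infty$. Put
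$$
V=\sup_t\operatorname{ess\,sup}\mathbb E_\infty[(T-t)^+\mid\mathcal F_t].
$$
Markov's inequality gives $\mathbb P_t(T\le t+2J\mid\mathcal F_t)\ge\frac12$. Hence $\mathbb P_\infty(T\le t+2J\mid\mathcal F_t)\ge\Psi(\frac12)$ for every $t$. Iterating over blocks of length $2J$, we find
$$
\gamma\le V\le2J/\Psi(\tfrac12). \tag{17}
$$
Apply (16) to $\zeta=\mathbb E_\infty[(T-t)^+\mid\mathcal F_{t+\tau}]/(V+\tau)$. There is no drift after $t+\tau$, so the left side is at most $J/(V+\tau)$. Taking the supremum over $t$ and over histories gives
$$
J\ge(V+\tau)\,\Psi\Big(\frac V{V+\tau}\Big).
$$
The right side increases with $V$, and $V\ge\gamma$.

*Damage.* We use a standard block argument, as in [6]. Let
$$
p=\sup_t\operatorname{ess\,sup}\mathbb P_\infty(T>t+\tau\mid\mathcal F_t).
$$
Then $\gamma\le\tau\sum_{k\ge0}p^k$, so $p\ge1-\tau/\gamma$. Applying (16) to $\zeta=1_{\{T>t+\tau\}}$ gives $K_\mu(T)\ge\Psi(p)\int\mu$. ∎

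### Proof of Lemma 3.3

Let $g$ vanish after $\tau$, and let $\delta>0$. Suppose that along a sequence $\gamma\to\infty$ there are rules $T$ with $\mathbb E_\infty[T]\ge\gamma$ and $J_{g/u}(T)\le\gamma-\delta$. It suffices to show that $\Delta(g)\ge\delta$. We do so by extracting a measure $\nu$ from these rules. Step 1, which turns an arbitrary rule into a nonnegative process, is related in spirit to the representation of detectors by e-detectors in [12].

Fix times $0=t_0<\dots<t_m$ and put $H=t_m+\tau$.

*Step 1: a nonnegative process.* By (17), $\gamma\le V\le5\gamma$ for large $\gamma$. Choose a time $t^*$ and an event $F\in\mathcal F_{t^*}$ of positive probability on which
$$
\mathbb E_\infty[(T-t^*)^+\mid\mathcal F_{t^*}]\ge V-1/u .
$$
Note that $T>t^*$ a.s. on $F$. In Steps 1–3, time is counted from $t^*$ and all laws are conditioned on $F$. We write $\mathbb P,\mathbb E$ for the conditioned law with no change, under which the increments of $Z$ are still Brownian.

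Define $X_s=V+s-\mathbb E[T\mid\mathcal F_s]$. Then $X_s-s$ is a martingale, and
$$
0\le X_s\le5\gamma+s,\qquad\mathbb E[X_s]\le s+1/u. \tag{18}
$$
The likelihood ratio of a change at $t_j$ is
$$
L_j=\exp\Big(\frac1u\int g_{t_j}\,dZ-\frac{\|g\|^2}{2u^2}\Big).
$$
It is $\mathcal F_H$-measurable and independent of $\mathcal F_{t_j}$. Therefore
$$
\mathbb E[L_jX_H\mid\mathcal F_{t_j}]=V+H-\mathbb E_{t_j}[T\mid\mathcal F_{t_j}]\ge H-t_j+\delta. \tag{19}
$$

*Step 2: a random point of $\mathcal S$.* Let $\mathcal E$ be the span of the functions $g_{t_i}1_{[t_j,\infty)}$, $0\le i,j\le m$. This space is finite-dimensional, does not depend on $\gamma$, and is stable under multiplication by each $1_{[0,t_j)}$. Define $\xi\in\mathcal E$ by $\langle\xi,e\rangle=\int e\,dZ$ for all $e\in\mathcal E$. Under $\mathbb P$, $\xi$ is a standard Gaussian vector in $\mathcal E$.

The events
$$
A_j=\{\|\xi1_{[0,t_j)}\|\le\sqrt u\}\in\mathcal F_{t_j}
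$$
decrease in $j$, the event $A_0$ is certain, and $\mathbb P(A_j)\to1$. Set
$$
\rho=\max\{t_j:A_j\text{ occurs}\},\qquad f=\frac{\xi^+1_{[\rho,\infty)}}{\max\{u,\|\xi\|\}} .
$$
Then $(\rho,f)\in\mathcal S$ and $\{\rho\ge t_j\}=A_j$.

Let $B=\{\|\xi\|\le u+\sqrt u\}$. Split $\langle\xi,g_{t_j}\rangle$ at time $\rho$. The part before $\rho$ is at most $\sqrt u\,\|g\|$. On $B$, the part after $\rho$ is at most $(u+\sqrt u)\langle f,g_{t_j}\rangle$. Hence
$$
L_j\le e^{2\|g\|/\sqrt u}\,e^{\langle f,g_{t_j}\rangle}\quad\text{on }B. \tag{20}
$$
Under $\mathbb P_{t_j}$, the vector $\xi$ is shifted by $g_{t_j}/u$. Since $\dim\mathcal E$ is fixed and $e^{-u^2/2}=1/\gamma$,
$$
\mathbb P_{t_j}(B^c)\le\mathbb P\big(\|\xi\|>u+\tfrac12\sqrt u\big)=o(1/\gamma). \tag{21}
$$

*Step 3: the constraints at the times $t_j$.* Let $\nu$ be the image of the finite measure $X_H\,d\mathbb P$ under $(\rho,f)$. By (18), $\nu(\mathcal S)\le H+1/u$ and
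$$
\nu\{r<t_j\}=\mathbb E[(X_{t_j}+H-t_j)1_{A_j^c}]\le t_j+o(1).
$$
By (18)–(21),
$$
\begin{aligned}
\int_{\{r\ge t_j\}}e^{\langle f,g_{t_j}\rangle}d\nu
&\ge e^{-2\|g\|/\sqrt u}\Big(\mathbb E[L_jX_H1_{A_j}]-(5\gamma+H)\,\mathbb P_{t_j}(B^c)\Big)\\
&\ge H-t_j+\delta-o(1).
\end{aligned}
$$
Adding $t_j-\nu(\mathcal S)$ gives $\Gamma_{t_j}(\nu,g)\ge\delta-o(1)$, with $\Gamma$ still defined by (7).

*Step 4: passage to the limit.* Enumerate the nonnegative rationals. By Step 3, for each $k$ there is a finite measure $\nu_k$ with
$$
\nu_k\{r<t\}\le t+1/k,\qquad\Gamma_t(\nu_k,g)\ge\delta-1/k
$$
for the first $k$ rationals $t$. These measures are uniformly bounded on each compact set, so a subsequence converges vaguely to a measure $\nu$.

The set $\{r<t\}$ is open. Also $\Gamma_t(\nu,g)=t+\int\phi_t\,d\nu$, where
$$
\phi_t(r,f)=1_{\{r\ge t\}}e^{\langle f,g_t\rangle}-1
$$
is bounded, upper semicontinuous, and zero for $r\ge t+\tau$. By the portmanteau theorem, $\nu\{r<t\}\le t$ and $\Gamma_t(\nu,g)\ge\delta$ for every rational $t\geq 0$.

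Both $\nu\{r<t\}$ and $\Gamma_t(\nu,g)$ are left-continuous in $t$, by dominated convergence and the continuity of translation in $L^2$. The two inequalities therefore hold for all $t\ge0$. Thus $\nu\in\mathcal N$ and $\Delta(g)\ge\delta$. ∎

### Proof of Lemma 3.4

The first stage computes a mixture Shiryaev–Roberts statistic, a classical device (see [10], [16]). Its value is the head start of a CuSum-type statistic run in the second stage. Below, $\gamma$ exceeds a sufficiently large absolute constant.

*Step 1: the rule.* Let $\nu'$ be $(1-1/u)$ times the restriction of $\nu$ to $\{r<H\}$. For $0\le t\le H$, define
$$
M_f=\exp\Big(v\int_0^Hf\,dZ-\frac{v^2}2\int_0^Hf^2\Big),\qquad
R_t=H-\nu'(\mathcal S)+\int_{\{r\ge t\}}M_f\,d\nu' .
$$
We use a jointly measurable version of the Wiener integrals. The choice is immaterial, since all our laws are equivalent on $\mathcal F_H$. We have $R_0\ge R_t\ge H/u$ and $\mathbb E_\infty[R_0]=H$. Under $\mathbb P_t$, the variable $R_t$ is independent of $\mathcal F_t$.

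Put $\lambda=u^2$ and $b=\gamma+1/u$. For $s\ge H$, let
$$
U_s=(R_0\wedge\gamma)+(s-H)+\lambda(Z_s-Z_H),\qquad Y_s=U_s+\sup_{H\le s'\le s}(-U_{s'})^+ .
$$
The rule is $T=\inf\{s\ge H:Y_s\ge b\}$.

*Step 2: false alarms.* The time $T$ is integrable, because $Y\ge U$ and $U$ has positive drift. The variable $-\inf_s(s+\lambda W_s)$ is exponential with mean $\lambda^2/2$, and $U_H\ge H/u\geq u^5$. Hence
$$
\mathbb E_\infty\Big[\sup_s(-U_s)^+\Big]\le\tfrac12u^4e^{-2u}\le1/u .
$$
Wald's identity gives $b=\mathbb E_\infty[Y_T]\le H+\mathbb E_\infty[T-H]+1/u$. Thus $\mathbb E_\infty[T]\ge\gamma$.

*Step 3: the effect of truncation at $\gamma$.* Let $t\le H$ and $g=v\mu1_{[0,H-t]}$. Write $M_f^W$ and $R_t^W$ for the statistics computed from $W$ instead of $Z$. Under $\mathbb P_t$ we have $M_f=e^{\langle f,g_t\rangle}M_f^W$. Since $\langle f,g_t\rangle=0$ when $r\ge H$,
$$
m_t:=\mathbb E_t[R_t]=H-t+\frac tu+\Big(1-\frac1u\Big)\Gamma_t(\nu,g). \tag{22}
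$$
We claim that
$$
\mathbb E_t[R_t\wedge\gamma]\ge(m_t\wedge2H)-1/u. \tag{23}
$$

Put $\kappa=\gamma/(2H)>1$. Each $M_f^W$ has the form $e^{\sigma N-\sigma^2/2}$, with $N$ standard normal and $0\le\sigma\le v$. For $\sigma>0$,
$$
\mathbb E_t[M_f^W\wedge\kappa]\ge\mathbb E_t\big[M_f^W1_{\{M_f^W\le\kappa\}}\big]=\Phi\Big(\frac{\log\kappa}\sigma-\frac\sigma2\Big)\ge\Phi(\sqrt u-1).
$$
The last step uses
$$
\frac{\log\kappa}{v}-\frac v2=\frac{u^2-v^2}{2v}-\frac{\log(2H)}v\ge\sqrt u-1 .
$$
The same lower bound is trivial for $\sigma=0$.

Now $R_t/m_t$ is an average, with deterministic weights, of the constant $1$ and the variables $M_f^W$. By concavity, $\mathbb E_t[(R_t/m_t)\wedge\kappa]\ge\Phi(\sqrt u-1)$. Finally,
$$
R_t\wedge\gamma\ge(m_t\wedge2H)\big((R_t/m_t)\wedge\kappa\big),\qquad2H\big(1-\Phi(\sqrt u-1)\big)\le1/u .
$$
This proves (23).

*Step 4: proof of (a).* Since $\mu\ge0$, the alarm comes no later than the first $s\geq H$ at which
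$$
(R_t\wedge\gamma)+(s-H)+\lambda(W_s-W_H)
$$
reaches $b$. This time is independent of $\mathcal F_t$ and has mean $H+b-\mathbb E_t[R_t\wedge\gamma]$. Subtracting $t$ and using (22) and (23) gives (a).

*Step 5: proof of (b).* Let $q=(H-t)^+$ and $\gamma'=\gamma-q$. Put $y=R_t^W\wedge\gamma$ if $t\le H$, and $y=0$ otherwise. Then $Y_{t+q}\ge y$. For $t\le H$, the mean of $R_t^W$ is $H-\nu'\{r<t\}\in[H-t,H]$. Applying (23) to the zero profile, we get in both cases
$$
q-1/u\le\mathbb E_t[y]\le H .
$$

Define
$$
\widetilde W_s=W_{t+q+s}-W_{t+q},\qquad a(s)=\min\Big\{\sqrt u,\ \lambda\int_q^{q+s}\mu\Big\}.
$$
By hypothesis, $a(\gamma')=\sqrt u$. For all $s\ge0$,
$$
Y_{t+q+s}\ge y+s+\lambda\widetilde W_s+a(s).
$$
Let $\theta$ be the first $s$ at which the right side equals $b$. Then $T\le t+q+\theta$, and $\theta$ is integrable and independent of $\mathcal F_t$. By Wald's identity,
$$
d_t\le q+b-\mathbb E_t[y]-\mathbb E_t[a(\theta)]\le\gamma+\frac2u-\sqrt u\,\mathbb P_t(\theta\ge\gamma'). \tag{24}
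$$

It remains to bound the last probability. Let
$$
Q=\sup_{s\le\gamma'}(s+\lambda\widetilde W_s)-(\gamma'+\lambda\widetilde W_{\gamma'}).
$$
By time reversal, $\mathbb E_t[Q]\le\lambda^2/2$. So the nonnegative variable $y+\sqrt u+Q$ has mean at most $2H$. Since $b\ge\gamma'$, the event $\{\theta<\gamma'\}$ implies $\lambda\widetilde W_{\gamma'}\ge-(y+\sqrt u+Q)$. By Markov's inequality,
$$
\mathbb P_t(\theta<\gamma')\le\frac1{10}+\Phi\Big(\frac{20H}{\lambda\sqrt{\gamma'}}\Big)\le\frac23,
$$
because $H$ grows only as a power of $\log\gamma$. Substituting in (24) gives $d_t\le\gamma+2/u-\sqrt u/3\le\gamma-\sqrt u/4$. ∎
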